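# VALIDITY UNDER BALANCE: THE PRICE OF LATIN HYPERCUBE CALIBRATION IN CONFORMAL EARLY STOPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conformal early stopping protects good battery cells when its calibration cells are sampled independently. Experimenters often balance their sample instead, fixing how often each charge rate, temperature or formulation appears and combining the settings at random. Stratification on one factor is already known to break exact validity. We ask what it costs to balance many factors. With $m$ calibration cells, $d$ factors and normalized weights at most $B$, we prove that the worst-case false-stop rate of the smoothed weighted conformal rule is

$$\alpha+(1+o(1))\,\frac{\alpha B}{m}\,\min\Big\{d,\ \frac{\log m}{2\log\log m}\Big\},$$

uniformly in $d$. Each factor adds the same amount up to a sharp threshold, and further factors add nothing to first order. The cap follows from a formula for the excess of every individual instance, accurate to $O(B/m)$ in every dimension. The formula also shows that two-level factors cost only $\sqrt{\min\{d,\log m\}}/m$ in order. All results apply to the coverage of ordinary split conformal prediction on a Latin hypercube.

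## 1 INTRODUCTION

A calibration cell occupies a test channel for weeks, so laboratories choose these cells with care. Anonymous (2026) certify early stopping by drawing them from a pre-registered i.i.d. stream that the optimizer never reads. Such a stream covers the design space unevenly and can overdraw the supply of a design. Fixing the number of cells per design avoids both problems, but their Proposition 6 shows that the weighted conformal p-value then fails to be valid at every level. Bhattacharyya & Barber (2024) bound the loss under such stratification by the weight of one record.

Designs, however, are combinations of factors. Ten factors with five settings each give nearly ten million designs, and no pool can be stratified over them. The standard alternative balances each factor separately, as in random balance designs (Satterthwaite, 1959) and Latin hypercubes (McKay et al., 1979). *How does the price of stratification grow with the number of balanced factors?*

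Three difficulties arise. *(C1) The dependence is global*: once $d$ is much larger than $m$, a test cell shares a setting with nearly every calibration cell, so it cannot be exchanged with a few of them. *(C2) The effect is of second order*: variance bounds locate the false-stop rate only to within $m^{-1/2}$, while the price is close to $m^{-1}$. *(C3) The forecaster is arbitrary*: a distribution-free bound may assume no smoothness or monotonicity of the score.

**Contributions.** **(i) A sharp price.** We determine the worst-case excess, including its leading constant, for every number of factors (Theorem 1). **(ii) Its mechanism.** In each instance the excess is given by the main effects of the cells that score near the stopping threshold (Theorem 2). **(iii) The role of resolution.** With two settings per factor the price follows a square-root law (Theorem 3).

## 2 PROBLEM SETTING

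**Notation.** An arm is a vector $a=(a_1,\dots,a_d)$ of settings. Each factor has a pre-registered list of $m\ge16$ settings, with repetitions allowed. A *balanced pool* shuffles the $d$ lists independently and uniformly, and gives cell $i$ the $i$-th entry of each. Every arm in the pool then has law $\pi_{\rm cal}$, the product of the list frequencies. One list gives a stratified pool, and lists without repetitions give a Latin hypercube.

Given their arms, cells produce independent records whose laws depend only on the arm. We write a cell as $x=(x_1,\dots,x_d,\xi)$, where $x_j\in[m]$ is its position in the unshuffled list $j$ and $\xi$ is independent noise generating the record. Each of the pool cells $X_1,\dots,X_m$ has the product law $\mu$. The record determines whether the cell is *good* and its score $s(x)$ under a frozen forecaster. We break ties with independent noise, so $s$ is atomless.

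**The decision problem.** The running cell $X_0$ is independent of the pool. Its arm is drawn from an acquisition pmf $\pi\ll\pi_{\rm cal}$, and in each list we assign it a uniform position among those holding its setting. We condition throughout on $X_0$ being good. Its law is then $w\mu$, where

$$w(x)=\frac{\pi(a)}{\pi_{\rm cal}(a)}\cdot\frac{\mathbf 1\{x\text{ good}\}}{\Pr_\pi[\text{good}]},\qquad \mathbb E_\mu w=1 .$$

We assume $w\le B$. The good-only weighted p-value is

$$p=\frac NT,\qquad N=\tau w(X_0)+\sum_{i=1}^m w(X_i)\mathbf 1\{s(X_i)<s(X_0)\},\qquad T=\sum_{i=0}^m w(X_i).\tag{1}$$

The unknown normalizer of $w$ cancels. Taking $\tau=1$ gives the statistic of Anonymous (2026), and an independent $\tau\sim{\rm Unif}(0,1)$ gives its *smoothed* version. For $\alpha\in(0,1)$ the false-stop rate is ${\rm FSR}=\Pr[p\le\alpha]$. Under i.i.d. calibration the smoothed version has ${\rm FSR}=\alpha$. When $w\equiv1$, FSR is the miscoverage of split conformal prediction with nonconformity score $-s$.

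The letters $c,C$ denote positive absolute constants that may change between lines.

## 3 METHOD

We use two constructions, one for few factors and one for many.

### 3.1 DELETING CLASHES

A pool cell *clashes* with $X_0$ if they share a position in some list. The set $\mathcal K$ of clashing cells has between $1$ and $d$ members. Let $p'=N'/T'$ be (1) computed without them.

### 3.2 MAIN EFFECTS AT THE THRESHOLD

Measure a cell's distance from the ideal threshold by

$$y(x)=\frac mB\big(\Pr[s(X_0)\le s(x)]-\alpha\big).$$

Define

$$f=\frac wB\big(\mathbf 1\{y<0\}-\alpha\big),\qquad g=\sum_{j=1}^d\mathbb E_\mu[f\mid x_j],\qquad \sigma^2=m\,\mathbb E_\mu(f-g)^2 .$$

The function $f$ has mean zero, and $g$ is the sum of its main effects. Balance forces $\sum_i g(X_i)=0$. With $\varphi_\sigma$ the $N(0,\sigma^2)$ density, put

$$\nu(dx)=\frac mB\,w(x)\,\varphi_\sigma(y(x))\,\mu(dx),$$

and set $\nu=0$ if $\sigma=0$. Since $y(X_0)$ is uniform with density $B/m$, the measure $\nu$ has mass at most one. It describes the test cells close enough to the threshold for the draw of the pool to decide their fate.

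## 4 THEORY

We state the results here and prove them in Appendix A.

**Theorem 1 (The price of balance).** *Fix $\alpha\in(0,1)$ and $B\ge1$, and let $\ell_m=\log m/(2\log\log m)$. For the smoothed p-value, as $m\to\infty$ and uniformly in $d\ge1$,*

$$\sup{\rm FSR}=\alpha+(1+o(1))\frac{\alpha B}{m}\min\{d,\ell_m\}.$$

*The supremum runs over all lists, cell laws, scores and acquisitions with $w\le B$. The lower bound holds already with $\pi=\pi_{\rm cal}$. For $\tau=1$ the upper bound is unchanged and the lower bound drops by at most $2B/m$. Moreover, for both versions and all $m,d,\alpha,B$,*

$$|{\rm FSR}-\alpha|\le CB\ell_m/m .$$

**Theorem 2 (The price of one instance).** *For both versions of the p-value and every instance,*

$$\Big|\frac mB({\rm FSR}-\alpha)+\int g\,d\nu\Big|\le C .$$

A large excess therefore requires near-threshold cells whose settings, considered one at a time, all together predict a score well above the threshold.

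**Theorem 3 (Factors with few settings).** *If every setting fills at least a fraction $1/q$ of its list, then for both versions*

$$|{\rm FSR}-\alpha|\le\frac Bm\Big(C+\sqrt{q\min\{d,\log m\}}\Big).$$

*For each $\alpha$ there is $c_\alpha>0$ such that, for all large even $m$ and all $d$, some instance with $w\equiv1$ and two equally frequent settings per factor has*

$${\rm FSR}\ge\alpha+\frac{c_\alpha\sqrt{\min\{d,\log m\}}-C}{m}.$$

**Proposition 1 (Few factors).** *The smoothed $p'$ is exactly uniform. For $d\le m$, both versions of the undeleted p-value satisfy*

$${\rm FSR}\le\alpha\Big(1+\frac{Bd}{m+1-d}\Big).$$

Table 1: Worst-case excess of the smoothed rule, for $w\equiv1$ and fixed $\alpha$.

| Calibration design | $m(\sup{\rm FSR}-\alpha)$ |
|---|---|
| i.i.d. stream | $0$ |
| Stratified by arm | $\sim\alpha$ |
| $d$ two-level factors, $d\to\infty$ | $\asymp\sqrt{\min\{d,\log m\}}$ |
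| Latin hypercube | $\sim\alpha\min\{d,\ell_m\}$ |
| Two lists, rotated but not shuffled (Section 5), $\alpha<1/2$ | $\asymp m$ |

**Proof idea.** Deleting the clashes restores weighted exchangeability. Keeping them can add $d$ high-scoring cells to the denominator of (1), which gives the linear price. In the worst instance every setting of a near-threshold cell is one that almost always produces a high score. Each such setting has frequency of order $1/d$, so their combination has frequency $d^{-(1+o(1))d}$. The combination must fill the window of width $m^{-1/2}$ in which the empirical threshold fluctuates. This is possible up to $d\approx\ell_m$. Theorem 2 and a Poisson-type tail bound on $g$ show that no other instance does better.

**What to run.** With few factors, use $p'$. It discards at most $d$ records and needs no knowledge of $B$. Alternatively, keep every record and divide the nominal level by $1+Bd/(m+1-d)$. With many factors deletion empties the pool, but Theorem 1 shows that lowering the level by $CB\ell_m/m$ always suffices.

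**Scope of the guarantees.** The results concern one look and an acquisition independent of the pool. Conditional on its history, the never-stopping reference run of Anonymous (2026) meets these conditions when calibration is front-loaded and firewalled. Decisions made after a stop has fed pool information to the optimizer are not covered.

## 5 WORST-CASE INSTANCES

**Instance A (the full price).** Fix $0<\eta\le\min\{\alpha,1-\alpha\}/B$. Take lists without repetitions and $\pi=\pi_{\rm cal}$. Mark $b=\lfloor\eta m/d\rfloor$ positions in each list.

- A cell is *marked* if at least one of its positions is marked. This has probability at most $\eta$.
- It is *critical* if all its positions are marked and an independent coin of bias $\eta/d$ lands heads. This has probability $\varepsilon=(\eta/d)(b/m)^d$.
- Marked cells are good. Unmarked cells are good independently, with the probability that makes $\mu(\text{good})=1/B$. Thus $w=B\,\mathbf 1\{\text{good}\}$.
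- Unmarked good cells are *low* independently, with the probability that makes $\mu(\text{low})=\alpha/B-\varepsilon/2$. Good cells that are neither low nor critical are *high*.

The bound on $\eta$ makes these choices possible. Scores are independent and uniform on $(-2,-1)$ for low cells, on $(0,1)$ for critical cells, and on $(2,3)$ for all others.

**Instance B (two levels).** Let the settings be $z_j=\pm1$, let $w\equiv1$, and let $\xi$ be uniform on $(0,1)$. Put $\beta=\min\{\alpha,1-\alpha\}/2$ and $\theta(z)=\alpha+\beta\,{\rm sgn}(\sum_jz_j)$. At the corner $z=(-1,\dots,-1)$ the score is $\xi-\theta(z)$. Elsewhere it is $\xi-\theta(z)+2\,{\rm sgn}(\xi-\theta(z))$.

**Shuffling is necessary.** Replace two shuffles by independent uniform cyclic shifts. Both factors remain balanced, and each cell still has law $\mu$. Take $w\equiv1$ and $s=(x_1-x_2\bmod m)+\xi$, with $\xi$ uniform on $(0,1)$. All pool scores share one uniformly distributed integer part. With probability $(m-1)/(2m)$ the test score has a smaller integer part, and then $p\le1/(m+1)$. Hence ${\rm FSR}\ge\frac12-\frac1{2m}$ for every $\alpha\ge1/(m+1)$.

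## 6 RELATED WORK

**Conformal prediction under sampling designs.** The weighted p-value is due to Tibshirani et al. (2019). Wieczorek (2023) noted the difficulty with stratification, and Anonymous (2026) gave explicit violations. The closest positive result is Theorem 4.1 of Bhattacharyya & Barber (2024), whose loss is $B/m$ in our notation when $d=1$ and every cell is good. Proposition 1 extends their swap argument. Their procedure assigns the mass of unobserved groups to an infinite score, so it gives trivial sets when most arms are absent from the pool. A recent accelerator study (arXiv:2612.08395) assesses how Latin hypercube calibration affects the spread of coverage. Noonan (2026) studies coverage under clustering and observes that its mean can shift. We know of no earlier determination of the worst-case bias under several balanced factors.

**Latin hypercube sampling.** Stein (1987) showed that the design removes main effects, and Owen (1997) bounded its variance by $m/(m-1)$ times the i.i.d. variance. That bound yields only an $O(m^{-1/2})$ error here. Loh (1996) proved a Berry–Esseen bound, and Dong & Nakayama (2017) give asymptotic intervals for quantiles, both in fixed dimension. Our normal approximation uses the exchangeable-pair argument of Shao & Zhang (2019) and Zhang (2022). Our tail bounds use the permanent inequality of Carlen et al. (2006) and the first-passage device of Hoffmann-Jørgensen (1974).

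## 7 LIMITATIONS AND CONCLUSION

**Limitations.** The design space must be a product of factor ranges. We have not computed $C$, and the asymptotics in $\ell_m$ are slow, so Proposition 1 is the numerical certificate at laboratory sizes. We report no experiments.

**Conclusion.** In the worst case each balanced factor raises the false-stop rate by $\alpha B/m$, until about $\log m/(2\log\log m)$ factors are balanced. The bias stays far below the $m^{-1/2}$ scale of sampling noise in every dimension, although no dimension-free $O(1/m)$ bound exists.

## REFERENCES

Anonymous. Validity by design: The price of safe early stopping in closed-loop battery testing. ICLR 2027 submission, 2026.

A. Bhattacharyya and R. F. Barber. Group-weighted conformal prediction. arXiv:2401.17452, 2024.

E. Carlen, E. H. Lieb, and M. Loss. An inequality of Hadamard type for permanents. *Methods and Applications of Analysis*, 13, 2006.

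L. H. Y. Chen, L. Goldstein, and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

*Conformal prediction for generative surrogates of particle accelerator beams at FACET-II*. arXiv:2612.08395, 2026.

H. Dong and M. K. Nakayama. Quantile estimation with Latin hypercube sampling. *Operations Research*, 65, 2017.

J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Mathematica*, 52, 1974.

W.-L. Loh. On Latin hypercube sampling. *Annals of Statistics*, 24, 1996.

M. D. McKay, R. J. Beckman, and W. J. Conover. A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. *Technometrics*, 21, 1979.

A. Noonan. The exceedance design effect: Effective sample size for thresholds under clustering. arXiv:2608.21262, 2026.

A. B. Owen. Monte Carlo variance of scrambled net quadrature. *SIAM Journal on Numerical Analysis*, 34, 1997.

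F. E. Satterthwaite. Random balance experimentation. *Technometrics*, 1, 1959.

Q.-M. Shao and Z.-S. Zhang. Berry–Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. *Annals of Probability*, 47, 2019.

M. Stein. Large sample properties of simulations using Latin hypercube sampling. *Technometrics*, 29, 1987.

R. J. Tibshirani, R. F. Barber, E. J. Candès, and A. Ramdas. Conformal prediction under covariate shift. *NeurIPS*, 2019.

J. Wieczorek. Design-based conformal prediction. *Survey Methodology*, 49, 2023.

Z.-S. Zhang. Berry–Esseen bounds for generalized U-statistics. *Electronic Journal of Probability*, 27, 2022.

## A PROOFS

**Proof of Proposition 1.** Write $\mathbb E_0$ for expectation when $X_0\sim\mu$, so that $\Pr[E]=\mathbb E_0[w(X_0)\mathbf 1_E]$. Let $i_j$ be the pool cell holding the position of $X_0$ in list $j$. Under $\mathbb E_0$ the $i_j$ are i.i.d. uniform and independent of the pool.

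Condition on them. In list $j$, the cell $X_0$ takes the position of cell $i_j$, which is deleted. So $X_0$ and the retained cells hold a uniform sample without replacement in each list, independently across lists. These $k=m+1-|\mathcal K|$ cells are therefore exchangeable, each with law $\mu$.

Let each of them play the test cell in turn. As $\tau$ varies, its numerator sweeps an interval of length equal to its weight, and these intervals tile $[0,T']$. Hence, for any $u=u(T',\mathcal K)\ge0$,

$$\Pr[N'\le u]=\mathbb E_0\big[\min\{u,T'\}/k\big],\qquad \mathbb E_0[T'/k]=1.\tag{2}$$

Taking $u=\alpha T'$ proves uniformity. If $p\le\alpha$, then $N'\le N\le\alpha(T'+Bd)$, and (2) gives the bound. Setting $\tau=1$ only raises $p$. □

**Setup for Lemmas 1–4.** In these lemmas $f$ is any function with values in an interval of length one. Norms and means refer to $\mu$. Put

$$g_j=\mathbb E[f\mid x_j]-\mathbb Ef,\qquad r=Qf=f-\mathbb Ef-\sum_jg_j,\qquad v=\|r\|^2,\qquad\sigma^2=mv .$$

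The map $Q$ is an orthogonal projection. The $g_j$ are independent under $\mu$, and $v+\sum_j\|g_j\|^2={\rm Var}f\le1/4$. By balance,

$$\bar W:=\sum_{i=1}^mf(X_i)-m\,\mathbb Ef=\sum_{i=1}^mr(X_i).$$

**Lemma 1 (Residual tails).** *If $f-\mathbb Ef\ge-a$ with $0<a\le1$, then for all $\lambda\ge0$,*

$$\mathbb E\big[e^{\lambda(r-5)};\,r>5\big]\le2v\exp(\lambda^2e^{a\lambda}/8).$$

*Proof.* Put $Y_j=-g_j\le a$, so that $|r-\sum_jY_j|\le1$. Let $J$ be the first index at which a partial sum of the $Y_j$ exceeds $3$. Given $J=j$, Chebyshev's inequality gives $\sum_{i>j}Y_i\ge-1$ with probability at least $3/4$, and then $r>1$. Thus $\Pr[J<\infty]\le\frac43\Pr[r>1]\le2v$.

On $\{r>5\}$ we have $J<\infty$. The partial sum at $J$ is at most $4$, so $r-5\le\sum_{i>J}Y_i$. The inequality $e^u\le1+u+u^2e^{\max(u,0)}/2$ gives $\mathbb Ee^{\lambda Y_i}\le\exp(\lambda^2e^{a\lambda}\|Y_i\|^2/2)$. Multiply over $i>j$ and sum over the events $\{J=j\}$. □

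**Lemma 2 (Concentration).** *For $t>0$, $\Pr[|\bar W|\ge t]\le2\exp(-ct^2/(\sigma^2+t))$.*

*Proof.* The inequality of Carlen et al. (2006) states that, for a uniform permutation $\rho$ of $[m]$ and functions $h_i\ge0$,

$$\mathbb E\prod_ih_i(\rho(i))\le\prod_i\Big(\frac1m\sum_uh_i(u)^2\Big)^{1/2}.$$

Average out the noise and apply this to one list at a time. The result is $\mathbb E\prod_ih(X_i)\le\|h\|^m$ for $h\ge0$.

Lemma 1, applied to $\pm f$ with $a=1$ and $\lambda=2$, gives $\mathbb E[r^2e^{|r|}]\le Cv$. For $|\lambda|\le1/2$ we obtain

$$\mathbb Ee^{\lambda\bar W}\le(\mathbb Ee^{2\lambda r})^{m/2}\le(1+C\lambda^2v)^{m/2}\le e^{C\lambda^2\sigma^2}.$$

Chernoff's bound finishes the proof. □

**Lemma 3 (Pair averages).** *Let $m\ge8$, let $h$ be a symmetric kernel with $\|h\|^2=\mathbb Eh(X_1,X_2)^2<\infty$, and let $\bar h$ be its average over all pairs of pool cells. Then ${\rm Var}\,\bar h\le C\|h\|^2/m$. If $\mathbb E[h(X_1,X_2)\mid X_1]=0$, then $\mathbb E\bar h^2\le C\|h\|^2/m^2$.*

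*Proof.* Two random pairs coincide with probability $O(m^{-2})$ and share one cell with probability $O(m^{-1})$. It remains to bound the covariances.

For disjoint pairs we may average out the noise. In one list, the conditional expectation operator from one pair of positions to another is

$$(Pu)(a,b)=\frac1{(m-2)(m-3)}\sum_{a'\ne b',\ a',b'\notin\{a,b\}}u(a',b').$$

It is symmetric, and any two of its rows are within total variation $\kappa=4/(m-2)$. Its norm on mean-zero functions is therefore at most $\kappa$.

Decompose $h$ into its orthogonal Hoeffding components over the independent lists. The operator $P^{\otimes d}$ preserves each component space and has norm at most $\kappa^l$ on one involving $l$ lists. So disjoint pairs have covariance at most $\kappa\|h\|^2$, which proves the first claim.

Under the additional hypothesis, each one-list component $u$ has zero row and column sums. Inclusion–exclusion then gives

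$$(Pu)(a,b)=\frac{u(a,b)+u(b,a)}{(m-2)(m-3)}.$$

Disjoint pairs now have covariance $O(m^{-2})\|h\|^2$. For pairs sharing $X_1$, condition on $X_1$. The one-list operator from $X_2$ to $X_3$ multiplies mean-zero functions by $-1/(m-2)$. The same decomposition bounds this covariance by $\|h\|^2/(m-2)$. □

**Lemma 4 (Normal approximation).** *If $\sigma\ge1/2$, then for all real $z$,*

$$\big|\Pr[\bar W\le\sigma z]-\Phi(z)\big|\le C\sigma^{-1}e^{-c|z|}.$$

*Proof.* *(a) An exchangeable pair.* Choose two pool cells at random. Swap their positions in each list independently with probability $1/2$, and redraw both noises. The old and new pools $X,X'$ are exchangeable. For a function $G$, write $\delta G=\sum_iG(X_i)-\sum_iG(X_i')$. Then $\delta r=\delta f$ and $|\delta f|\le2$.

Suppose the chosen cells are $1$ and $2$. If $G$ is a function of positions with Hoeffding degree $l$, then

$$\mathbb E[G(X_2)\mid X_1]=b_lG(X_1),\qquad\mathbb E[G(X_1')\mid X_1]=\mathbb E[G(X_2')\mid X_1]=\gamma^lG(X_1),$$

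where $b_l=(-1/(m-1))^l$ and $\gamma=(m-2)/(2m-2)$. If $G$ has mean zero given the positions, all three expectations vanish.

The residual $r$ consists of a part of this last kind and components of degree $l\ge2$. Define $G$ by keeping the former and multiplying the degree-$l$ component by $(1+b_l)/(1+b_l-2\gamma^l)$. Then $\|G\|\le3\sqrt v$. By construction, the symmetric kernel

$$h(X_1,X_2)=\mathbb E[\delta G\mid X_1,X_2]-r(X_1)-r(X_2)$$

has $\mathbb E[h\mid X_1]=0$ and $\|h\|\le C\sqrt v$. Antisymmetry of $\delta G$ then gives

$$\mathbb E[\delta G\,\delta r]=2\,\mathbb E[\delta G\,(r(X_1)+r(X_2))]=2\,\mathbb E(r(X_1)+r(X_2))^2=4v(1+O(m^{-2})).$$

*(b) Three estimates.* Let the pair be random again, and put

$$V=\bar W/\sigma,\qquad\Delta=V-V'=\delta f/\sigma,\qquad D=m\,\delta G/(2\sigma).$$

Then $\mathbb E[D\mid X]=V+R$ with $R=m\bar h/(2\sigma)$. Part (a) gives $\mathbb E[D\Delta]=2+O(m^{-2})$, and antisymmetry gives $\mathbb E[|D|\Delta]=0$. Both $\mathbb E[D\Delta\mid X]$ and $\mathbb E[|D|\Delta\mid X]$ are pair averages. Their kernels have norm at most $C/\sqrt v$, because $|D\Delta|\le|\delta G|/v$. Lemma 3 yields

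$$\|R\|_2+\big\|1-\tfrac12\mathbb E[D\Delta\mid X]\big\|_2+\big\|\mathbb E[|D|\Delta\mid X]\big\|_2\le C/\sigma.\tag{3}$$

*(c) Stein's equation.* Let $z\ge0$. The function

$$F(u)=\sqrt{2\pi}\,e^{u^2/2}\,\Phi(\min\{u,z\})\big(1-\Phi(\max\{u,z\})\big)$$

solves $F'(u)-uF(u)=\mathbf 1\{u\le z\}-\Phi(z)$. Put $\psi_1(u)=uF(u)$ and $\psi_2(u)=\mathbf 1\{u>z\}$. The functions $F,F',\psi_1$ are bounded by one in absolute value, and $\psi_1$ is nondecreasing (Chen et al., 2011, Lemma 2.3).

The formula for $F$ shows that $|F|,|F'|,|\psi_1|\le Ce^{-z^2/4}$ on $u\le z/2$. By Lemma 2 and $\sigma\ge1/2$, each of $F(V),F'(V),\psi_1(V),\psi_2(V)$ therefore has $L^2$ norm at most $Ce^{-cz}$.

Exchangeability gives

$$\mathbb E[(V+R)F(V)]=\tfrac12\mathbb E\Big[D\int_{-\Delta}^0F'(V+u)\,du\Big].$$

For bounded nondecreasing $\psi$,

$$\Big|\mathbb E\Big[D\int_{-\Delta}^0(\psi(V+u)-\psi(V))\,du\Big]\Big|\le\mathbb E\big[|D|\Delta(\psi(V)-\psi(V'))\big]=2\,\mathbb E[|D|\Delta\,\psi(V)].$$

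Since $F'$ equals $\psi_1-\psi_2$ plus a constant,

$$|\Pr[V\le z]-\Phi(z)|\le\big|\mathbb E[(1-\tfrac12D\Delta)F'(V)]\big|+|\mathbb E[RF(V)]|+\mathbb E\big[|D|\Delta\,(\psi_1+\psi_2)(V)\big].$$

Condition on $X$ and apply Cauchy–Schwarz with (3). For $z<0$, apply the result to $-f$ and take one-sided limits. □

**Proof of Theorem 2.** For real $t$, put

$$f_t=\frac wB(\mathbf 1\{y<t\}-\alpha),\qquad e_t=f_t-f_0,\qquad W_t=\sum_{i=1}^mf_t(X_i),\qquad\sigma_t^2=m\|Qf_t\|^2 .$$

Each $f_t$ takes values in $[-\alpha,1-\alpha]$, and $f_0$ is the function $f$ of Section 3.2. Let $r=Qf=f-g$. Since $|f|\le1$, it suffices to prove $\frac mB({\rm FSR}-\alpha)=\int r\,d\nu+O(1)$.

*(a) Reduction to sums.* The variable $y(X_0)$ is uniform on $I=[-\alpha m/B,(1-\alpha)m/B]$, and $\mathbb EW_t=t$ for $t\in I$. Almost surely, $p\le\alpha$ is equivalent to

$$W_{y(X_0)}\le(\alpha-\tau)\,w(X_0)/B,$$

whose right side lies in $[-1,1]$. Hence $\frac mB({\rm FSR}-\alpha)$ lies between $A_{-1}$ and $A_1$, where

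$$A_b=\int_I\big(\Pr[W_t\le b]-\mathbf 1\{t<0\}\big)\,dt .$$

We show that $A_b=\int r\,d\nu+O(1)$ for $b=\pm1$.

*(b) Localization.* We have $\|e_t\|^2\le\mathbb E|e_t|\le|t|/m$ and $\|f\|^2\le\alpha(1-\alpha)/B$. Consequently

$$|\sigma_t-\sigma|\le\sqrt{|t|},\qquad\sigma^2\le m\alpha(1-\alpha)/B.\tag{4}$$

In particular $I$ contains $I_0=[-\sigma^2/4,\sigma^2/4]$. Outside $I_0$ we have $\sigma_t^2\le9|t|$, so Lemma 2 bounds the integrand of $A_b$ in absolute value by $Ce^{-c|t|}$. That region contributes $O(1)$.

If $\sigma\le1$, then $I_0$ also contributes $O(1)$. For $\sigma>0$ we have $d\nu/d\mu\le m/\sigma$, so

$$\int|r|\,d\nu\le\Big(\int r^2d\nu\Big)^{1/2}\le\sqrt\sigma,\tag{5}$$

and (5) is trivial for $\sigma=0$. This settles the case $\sigma\le1$.

*(c) Expansion.* Let $\sigma>1$. On $I_0$ we have $\sigma/2\le\sigma_t\le3\sigma/2$. Lemma 4 and the mean value theorem give

$$\Pr[W_t\le b]=\Phi(-t/\sigma_t)+O(\sigma^{-1}e^{-c|t|/\sigma}).$$

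Expand $u\mapsto\Phi(-t/\sqrt u)$ at $u=\sigma^2$. Its first derivative there is $-\varphi_\sigma'(t)/2$. Its second derivative is $O(\sigma^{-4}e^{-c|t|/\sigma})$ throughout the relevant range. Also,

$$\sigma_t^2-\sigma^2=2m\langle r,e_t\rangle+m\|Qe_t\|^2=2m\langle r,e_t\rangle+O(|t|),$$

and $(\sigma_t^2-\sigma^2)^2\le C\sigma^2|t|$ by (4). Absorbing powers of $|t|/\sigma$ into the exponential, we get

$$\Pr[W_t\le b]=\Phi(-t/\sigma)-m\langle r,e_t\rangle\,\varphi_\sigma'(t)+O(\sigma^{-1}e^{-c|t|/\sigma}).$$

The error integrates to $O(1)$. The function $\Phi(-t/\sigma)-\mathbf 1\{t<0\}$ is odd away from zero, so it integrates to zero over $I_0$.

Outside $I_0$ we have $m|\langle r,e_t\rangle|\le\sigma\sqrt{|t|}\le2|t|$. Extending the integral of the middle term to $\mathbb R$ therefore changes it by at most $2\int|t\varphi_\sigma'(t)|\,dt=2$. Finally,

$$-\int_{\mathbb R}e_t(x)\,\varphi_\sigma'(t)\,dt=\frac{w(x)}B\,\varphi_\sigma(y(x)).$$

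Fubini's theorem gives $A_b=\int r\,d\nu+O(1)$. □

**Proof of Theorem 1.** *Upper bound.* Proposition 1 covers $d\le\ell_m$. For arbitrary $d$ we bound $\int r\,d\nu$, and may assume $\sigma>0$.

Apply Jensen's inequality to $\max\{r-5,0\}$, placing any missing mass of $\nu$ at the value zero. Then use $d\nu/d\mu\le m/\sigma$ and Lemma 1 with $a=\alpha$. For $\lambda>0$ this gives

$$\exp\Big(\lambda\int\max\{r-5,0\}\,d\nu\Big)\le1+\frac m\sigma\,\mathbb E_\mu\big[e^{\lambda(r-5)};r>5\big]\le1+2\sigma\exp(\lambda^2e^{\alpha\lambda}/8).$$

Since $\sigma\le\sqrt m/2$,

$$\int r\,d\nu\le5+\frac{\log(2\sqrt m)}\lambda+\frac{\lambda e^{\alpha\lambda}}8.\tag{6}$$

For large $m$, choose $\alpha\lambda=\log\log m-3\log\log\log m$. The middle term is then $(1+o(1))\alpha\ell_m$. The last is at most $\log m/(8\alpha(\log\log m)^2)=o(\ell_m)$. Theorem 2 gives the upper bound, uniformly in $d$.

Inequality (6) also holds for both $r$ and $-r$ with $\alpha$ replaced by $1$. Choosing $\lambda=\frac12\log\log m$ gives the last assertion of the theorem.

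*Lower bound.* Fix $\eta$ and use Instance A with the smoothed p-value. By ignoring surplus factors, we may assume $d\le(1-\eta)\ell_m$. Then

$$\log(1/\varepsilon)\le(d+1)\log(2d/\eta)\le\tfrac12(1-\eta+o(1))\log m,$$

so $\varepsilon\ge m^{-1/2+\eta/3}$ for large $m$. Let $H$ be the event that the pool's counts of good, low and critical cells are all within $\varepsilon m/10$ of their means. Lemma 2 gives $\Pr[H^c]\le6e^{-c\varepsilon^2m}=o(1/m)$.

Consider $E=\{N'\le\alpha(T'+Bd)\}$. The quantity $\min\{\alpha(T'+Bd),T'\}$ is always at least $\alpha T'$. On $H$ it equals $\alpha(T'+Bd)$ for large $m$. By (2) and $k\le m$,

$$\Pr[E]\ge\alpha+(1-o(1))\,\alpha Bd/m.\tag{7}$$

We now bound $\Pr[E,\ p>\alpha]$. Since $N\le N'+Bd$ and $T'\le T$, this event implies

$$\alpha T<N\le\alpha T+2Bd.\tag{8}$$

On $H$, for large $m$, a low test cell has $N\le\alpha T-B\varepsilon m/10$ and a high one has $N\ge\alpha T+B\varepsilon m/10$. Since $d=o(\varepsilon m)$, (8) forces $X_0$ to be critical.

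All cells that clash with a critical cell are marked. If there are $d$ of them and none is critical, they are all high. In that case $N=N'$ and $T=T'+Bd$, so $E$ implies $p\le\alpha$. Thus on $H$, the event $\{E,\ p>\alpha\}$ requires three things.

1. The test cell is critical. This has probability $B\varepsilon$.
2. Either $|\mathcal K|<d$ or some clashing cell's coin lands heads. This has conditional probability at most $d^2/m+\eta$.
3. Inequality (8) holds. Given all positions, coins and cell types, $T$ is fixed and $N/B$ is uniform on an interval of length at least $0.9\varepsilon m$. So this has conditional probability at most $3d/(\varepsilon m)$.

Multiplying these bounds gives

$$\Pr[E,\ p>\alpha]\le\frac{3Bd}m\Big(\eta+\frac{d^2}m\Big)+o(1/m).$$

Together with (7), ${\rm FSR}\ge\alpha+(\alpha-3\eta-o(1))Bd/m$, uniformly over the values of $d$ considered. Letting $\eta\downarrow0$ proves the lower bound.

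Replacing the uniform $\tau$ by $1$ changes the decision only if $\alpha T-B<N\le\alpha T$. On $H$ this again forces $X_0$ to be critical. Its probability is at most $B\varepsilon/(0.9\varepsilon m)+o(1/m)\le2B/m$. □

**Proof of Theorem 3.** *Upper bound.* Each $g_j$ depends only on the setting of factor $j$, so $|g_j|\le\sqrt q\,\|g_j\|$. Since $\sum_j\|g_j\|^2\le1/4$, Cauchy–Schwarz gives $|g|\le\sqrt{qd}/2$. Hoeffding's lemma gives $\mathbb E_\mu e^{\pm\lambda g}\le e^{\lambda^2q/8}$.

If $\sigma>1$, then $d\nu/d\mu\le m$, and Jensen's inequality yields

$$\int|g|\,d\nu\le\inf_{\lambda>0}\Big(\frac{\log(3m)}\lambda+\frac{\lambda q}8\Big)\le\sqrt{q\log m}.$$

If $\sigma\le1$, then (5) gives $\int|g|\,d\nu\le2$. Theorem 2 completes the bound.

*Lower bound.* Use Instance B, ignoring surplus factors so that $d\le\frac14\log_2m$. We have $\Pr[s<0]=\alpha$, so $f=\mathbf 1\{\xi<\theta(z)\}-\alpha$. By symmetry,

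$$g=\frac{\beta M}d\sum_jz_j,\qquad M=\mathbb E\Big|\sum_jz_j\Big|\ge\sqrt{d/3},$$

where the inequality follows from Hölder's inequality and $\mathbb E(\sum_jz_j)^4\le3d^2$. Thus $|g|\le\beta M$ everywhere, and $g=-\beta M$ at the corner.

The corner holds all scores in $(-1,1)$. It has mass at least $\beta2^{-d}\ge\beta m^{-1/4}$ on each side of zero. Almost every cell with $|y|<\beta m^{3/4}$ therefore lies in the corner. Since $0<\sigma\le\sqrt m$, the corner has $\nu$-mass $1-o(1)$. Hence $-\int g\,d\nu\ge\frac12\beta\sqrt{d/3}$ for large $m$, and Theorem 2 finishes the proof. □
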